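# Two-Stage Pseudo Maximum Likelihood Estimation for Semi-Competing Risks Data under Copulas with Unbounded Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage pseudo maximum likelihood estimator for semi-competing risks data with a parametric copula and semiparametric transformation margins. Its existing limit theory assumes bounded derivatives of the log-likelihood and an invertible information matrix. The first assumption fails for the Gumbel, Gaussian and Student $t$ copulas. We prove that the unmodified estimator is root-$n$ consistent and asymptotically normal for a class that contains these three families, as well as the Clayton and Frank families. Identifiability and invertibility of the information are proved, not assumed. The estimated baseline function converges even after division by $t^a$, for every $a<1/2$, and this range is sharp. We also justify a resampling method for inference. A counterexample shows that, under the Gumbel copula, root-$n$ uniform convergence can fail unless the two baseline functions are comparable near time zero.

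## 1 Introduction

Semi-competing risks data arise when a terminal event, such as death, censors a non-terminal event, such as relapse, while follow-up continues after the non-terminal event. Fine et al. (2001) joined the two event times $T$ and $D$ by a copula, and Peng and Fine (2007) developed regression methods for this setting. Chen (2012) took transformation models for both margins and maximized the full likelihood. Arachchige et al. (2025), abbreviated ACZ, proposed a cheaper pseudo maximum likelihood estimator (PMLE). It fits the margin of $D$ first, and then the margin of $T$ together with the copula parameter. The PMLE has since been used for vine copula models (Chen et al., 2025) and for hierarchical endpoints (Fang and Li, 2026; Fang et al., 2026).

Theorems 1 and 2 of ACZ give consistency and asymptotic normality of the PMLE. Their Condition (C4) requires bounded derivatives of the log-likelihood, and their Conditions (C5)–(C6) assume that information and covariance matrices are nondegenerate. The Gumbel, Gaussian and $t$ copulas are singular at $(1,1)$, which corresponds to the start of follow-up, so they violate the boundedness condition. For the Gumbel copula, Chen (2012) and ACZ add a small offset such as $n^{-1}$ to the cumulative hazards. The derivatives then still grow with $n$.

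Related theory does not close this gap. The general results of Zeng and Lin (2010) rest on bounded-variation conditions and a Fredholm argument. Dabrowska (2006) requires the hazard of the core model to be finite and positive at the origin. Unbounded copula scores are allowed by Genest et al. (1995) and Chen et al. (2010), but there both margins are estimated separately, which dependent censoring rules out. Li et al. (2008) study the Gaussian copula under independent censoring.

In this article, we establish the limit theory of the PMLE for singular copulas, with no offset and no restriction on the baseline function over which it maximizes. To our knowledge, this has not been done before. The result improves on that of ACZ in three respects.

1. Log-scale derivatives of the likelihood may grow like any power of a logarithm. We verify our conditions for all five families named by ACZ.
2. No condition is placed on an information or covariance matrix.
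3. Weak convergence holds in a stronger, weighted norm, with the best possible range of powers.

In exchange, we require positive baseline derivatives. Proposition 2 shows that this requirement cannot simply be dropped.

The proof has two parts. First, we compare the maximized pseudo-likelihood with an exact marginal likelihood, in the spirit of Kalbfleisch and Prentice (1973). A testing argument of the type in Schwartz (1965), followed by the first-event inversion of Fine et al. (2001), then gives an almost parametric rate. Second, we invert the information operator with Hardy's inequality and control the solution near time zero by the weighted energy method of Agmon (1982).

Section 2 describes the estimator and states the main theorems. Section 3 treats specific copulas and sharpness, and Section 4 concludes. All proofs are in the Supplement.

## 2 Method

### 2.1 Copula-based model specification

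Let $Z\in\mathbb R^p$ be a covariate vector and $A$ a censoring time, independent of $(T,D)$ given $Z$. Put $C=D\wedge A$, $X=T\wedge C$, $\delta_D=1(D\le A)$ and $\delta_T=1(T\le C)$. We observe $n$ independent copies of $O=(X,C,\delta_T,\delta_D,Z)$. The model is
$$
P(T>t,D>d\mid Z)=\mathbb C\{S_T(t|Z),S_D(d|Z);\alpha\},\qquad S_j(t|Z)=\exp[-G_j\{R_j(t)e^{\beta_j^\top Z}\}],
$$
for $j=T,D$. The $G_j$ are known, the $R_j$ are unspecified, and $\alpha$ may be a vector. Write $\vartheta=(\alpha,\beta_T)\in\Theta=\mathcal A\times\mathcal B$, and mark true values by a superscript $0$. Throughout, $K$ and $c$ are positive constants that may change from line to line. We assume the following.

- **(A1)** For some $\xi<\infty$, we have $A\le\xi$, $P(A=\xi\mid Z)\ge c$, and $P(A\le t)\le Kt$.
- **(A2)** $Z$ is bounded and has a nonsingular covariance matrix.
- **(A3)** For $j=T,D$, $R_j^0$ is continuously differentiable on $[0,\xi]$, with $R_j^0(0)=0$ and $\dot R_j^0>0$. The values $\vartheta^0$ and $\beta_D^0$ are interior to compact convex parameter sets.

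**Remark 1.** The estimator is equivariant under increasing changes of the time scale, so the assumptions need only hold on some scale. Thus (A3) essentially restricts the ratio $dR_T^0/dR_D^0$. It allows, for instance, Weibull baselines with a common shape.

### 2.2 The two-stage estimation procedure

The first stage computes the nonparametric maximum likelihood estimator $(\hat\beta_D,\hat R_D)$ from the data $W_i=(C_i,\delta_{D,i},Z_i)$. Put $\hat r_i=\log\hat R_D(C_i)+\hat\beta_D^\top Z_i$, and let $r_i^0$ be its true counterpart.

For $j,l\in\{0,1\}$, let $\mathbb C_{jl}=\partial_u^j\partial_v^l\mathbb C(u,v;\alpha)$. With $u=e^{-G_T(e^s)}$, $v=e^{-G_D(e^r)}$ and $f_T(s)=-du/ds$, define
$$
m_{jl}(s,r;\alpha)=\log\mathbb C_{jl}(u,v;\alpha)+j\log f_T(s)-(1-l)\log v,
$$
$$
\mu(\rho,\vartheta,r)=m_{\delta_T\delta_D}(\log\rho+\beta_T^\top Z,r;\alpha)-\delta_T\log\rho .
$$
Let $t_1<\dots<t_\kappa$ be the observed non-terminal event times. The PMLE $(\hat\vartheta,\hat R_T)$ maximizes
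$$
\mathcal L(\vartheta,R)=\sum_{k=1}^\kappa\log\Delta R(t_k)+\sum_{i=1}^n\mu_i\{R(X_i),\vartheta,\hat r_i\}\tag{1}
$$
over $\vartheta\in\Theta$ and all step functions $R$ that start at zero and have positive jumps $\Delta R(t_k)$ at the $t_k$. Up to terms free of $(\vartheta,R)$, this is $n$ times the pseudo-log-likelihood of ACZ.

The values $u=1$ and $v=1$ occur only for censored coordinates. There we use the copula's boundary values, with $\mathbb C_{01}(1,v)=\mathbb C_{10}(u,1)=1$. Hence (1) is defined without an offset.

### 2.3 Asymptotic properties of the two-stage PMLE

Write $x=-\log u$ and $y=-\log v$. Conditions (B2)–(B4) below must hold for every $M>1$, with $K$ depending on $M$, uniformly in $\alpha\in\mathcal A$ and $0<y\le M$.

- **(B1)** For $j=T,D$, $G_j\in C^4[0,\infty)$, $G_j(0)=0$, $\dot G_j>0$, $G_j(\infty)=\infty$, and $(1+z)\dot G_j(z)e^{-G_j(z)}\le K(1+z)^{-c}$.
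- **(B2)** Each $\mathbb C_{jl}$ is positive, and $\log\mathbb C_{jl}$ is $C^3$ in $(\log x,\log y,\alpha)$. For $0<x\le M$, it and its derivatives up to order three are bounded in absolute value by $K(1+|\log x|+|\log y|)^K$.
- **(B3)** $\mathbb C_{11}\le Ky^{-K}$ for all $x>0$. For $l=0,1$, we have $x\,\partial_x\log\mathbb C_{1l}\ge-1/2$ whenever $\log x\le-K(1+|\log y|)^K$.
- **(B4)** $\mathbb C_{10}\ge1/K$ whenever $x\le M$ and $1/M\le x/y\le M$.
- **(B5)** Let $u^0\in(0,1)$, and let $J\subset(0,1)$ be an open interval. If $\mathbb C(u,\cdot;\alpha)=\mathbb C(u^0,\cdot;\alpha^0)$ on $J$, with $u\in(0,1)$, then $(u,\alpha)=(u^0,\alpha^0)$. Moreover, $\mathbb C_{10}(u^0,\cdot;\alpha^0)$ and the components of $\partial_\alpha\mathbb C(u^0,\cdot;\alpha^0)$ are linearly independent on $J$.

Condition (B1) is the single-event form of the growth condition of Zeng and Lin (2006, 2010). It covers the proportional hazards and proportional odds models. Conditions (B2)–(B5) concern the copula alone.

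Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Under (A1)–(A3) and (B1), Zeng and Lin (2006, 2010) show that
$$
\sqrt n(\hat\beta_D-\beta_D^0,\ \hat R_D-R_D^0)=\mathbb G_n\psi+o_p(1)\quad\text{in }\mathbb R^p\times\ell^\infty[0,\xi].\tag{2}
$$
Here $\psi=(\psi_\beta,(\psi_t)_{t\le\xi})$ is a centered, jointly measurable Donsker class of functions of $W$.

**Theorem 1.** *Suppose (A1)–(A3) and (B1)–(B5) hold. There is a constant $K$ such that, with probability tending to one, (1) has a maximizer and every maximizer satisfies*
$$
|\hat\vartheta-\vartheta^0|+\sup_{0<t\le\xi}t^{-1/2}|\hat R_T(t)-R_T^0(t)|\le n^{-1/2}(\log n)^K .
$$

To describe the limit, let subscripts on $\mu$ denote partial derivatives at $(R_T^0(X),\vartheta^0,r^0)$. Put $I_h(t)=\int_0^th\,dR_T^0$. The score in the direction $(g,h)$, with $g\in\mathbb R^{\dim\vartheta}$, is
$$
\Psi(g,h)=\delta_Th(X)+\mu_\rho I_h(X)+g^\top\mu_\vartheta .\tag{3}
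$$
Fix $a\in[0,1/2)$. Let $\mathcal I$ consist of the coordinates of $\vartheta$ and the times $t\in(0,\xi]$. For a coordinate $\iota$, set
$$
\mathbb Z_n(\iota)=\sqrt n(\hat\vartheta_\iota-\vartheta_\iota^0),\qquad \mathsf b_\iota(g,h)=g_\iota .
$$
For a time $\iota=t$, set
$$
\mathbb Z_n(t)=\sqrt n\,t^{-a}\{\hat R_T(t)-R_T^0(t)\},\qquad \mathsf b_t(g,h)=t^{-a}I_h(t).
$$
Let $\mathbb H$ be the completion of the directions with bounded $h$ under the $L^2(P)$ norm of (3).

**Theorem 2.** *Suppose (A1)–(A3) and (B1)–(B5) hold, and let $0\le a<1/2$.*

*(i) For each $\iota\in\mathcal I$, there is a unique $(g_\iota,h_\iota)\in\mathbb H$ such that*
$$
P\{\Psi(g_\iota,h_\iota)\Psi(g,h)\}=\mathsf b_\iota(g,h)\quad\text{for all }(g,h)\in\mathbb H.\tag{4}
$$

*(ii) For $f=(f_\beta,f(\cdot))$, define*
$$
\mathcal K_\iota f=P[\chi_\iota\{Z^\top f_\beta+f(C)/R_D^0(C)\}],\qquad \chi_\iota=\mu_{\rho r}I_{h_\iota}(X)+g_\iota^\top\mu_{\vartheta r}.
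$$
*The functions $\varphi_\iota=\Psi(g_\iota,h_\iota)+\mathcal K_\iota\psi$ form a centered Donsker class, and*
$$
\sup_{\iota\in\mathcal I}|\mathbb Z_n(\iota)-\mathbb G_n\varphi_\iota|=o_p(1).
$$
*Hence $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal I)$ to a tight centered Gaussian process $\mathbb Z$.*

*(iii) The two terms of $\varphi_\iota$ are uncorrelated. Every nonzero finite linear combination of coordinates of $\mathbb Z$ has positive variance.*

Taking $a=0$ and applying the delta method gives the conclusion of Theorem 2 of ACZ for Hadamard differentiable functionals. The following result yields confidence intervals and simultaneous bands. It is a form of the delete-half jackknife (Wu, 1990).

**Corollary 1.** *Retain each subject independently with probability $1/2$, and repeat both stages to obtain $(\hat\vartheta^*,\hat R_T^*)$. Define $\mathbb Z_n^*$ like $\mathbb Z_n$, from the differences $\hat\vartheta^*-\hat\vartheta$ and $\hat R_T^*-\hat R_T$. Under the conditions of Theorem 2, given the data, $\mathbb Z_n^*$ converges weakly to $\mathbb Z$ in probability.*

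## 3 Copula families and sharpness

**Proposition 1.** *Conditions (B2)–(B5) hold when $\mathcal A$ is a compact interval in the indicated range, for each of the following families:*

- *Clayton, with $\alpha>0$;*
- *Frank, with $\alpha\ne0$;*
- *Gumbel, with $\alpha>1$;*
- *Gaussian, with $|\alpha|<1$;*
- *Student $t$, with $|\alpha|<1$ and any fixed degrees of freedom $\nu>0$.*

For the Gumbel copula, $\partial^2\log\mathbb C_{11}/\partial\log x\,\partial v$ is of order $1/y$ when $x$ and $y$ are small and comparable. This is the singularity that (C4) of ACZ excludes and (B2) permits.

**Proposition 2.** *(i) Under the conditions of Theorem 2, the process $\mathbb Z_n$ with $a=1/2$ does not converge weakly to a tight centered Gaussian process.*

*(ii) Take the Gumbel copula with $\alpha^0>3$, proportional hazards margins, $A\equiv\xi$, $R_T^0(t)=t^2$ and $R_D^0(t)=t$. Every estimator $\hat R_T$ that is constant on $[0,t_1)$ satisfies*
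$$
\sqrt n\sup_{t\le\xi}|\hat R_T(t)-R_T^0(t)|\to\infty\quad\text{in probability.}
$$

Part (ii) applies to the PMLE with or without an offset. Its baselines are strictly increasing and continuously differentiable, which is all that Condition (C1) of ACZ asks of them. The offset therefore cannot, by itself, extend their theorem to the Gumbel copula. The range $\alpha^0>3$ corresponds to Kendall's tau above $2/3$.

## 4 Conclusions

The two-stage PMLE is asymptotically normal under all five copula families above, and the information conditions used previously can be replaced by checkable properties of the copula. Our results assume a correctly specified model, and our consistency statement is in probability, not almost sure. We do not prove consistency of the analytic sandwich variance of ACZ for singular copulas; Corollary 1 provides inference without it. The one-stage estimator, and baselines of different orders at time zero, remain to be studied.

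---

# Supplement

## S1 Preliminary bounds

We drop the subscript $T$ from $\beta_T$ and $R_T$, and use the following conventions.

- $\|\cdot\|$ is the $L^2(P)$ norm, and $\langle t\rangle=2+|\log t|$.
- "W.h.p." means with probability tending to one.
- $U_n\preceq V_n$ means that, for some $K$, w.h.p. $U_n\le(\log n)^KV_n$, simultaneously for all indices involved.
- $\tau_n=(\log n)^K/n$, where the exponent is chosen large enough at each use.

By (A1) and (A3), $P(X\le t)\le Kt$. Hence $P\phi(X)\le K\int_0^\xi\phi(t)dt$ for every nonincreasing $\phi\ge0$. Markov's inequality gives
$$
\min_iX_i\ge\frac1{n\log n}\ \text{ w.h.p.},\qquad \#\{i:X_i\le\tau_n\}\preceq1,\qquad\sum_i\frac1{nX_i}\preceq1.\tag{S.1}
$$

For bounded arguments, $\log G_j(e^s)-s$ and $\log f_T(s)-s$ are $C^3$ functions of $e^s$. Thus (B1)–(B3) give, for $r\le M$,
$$
|\partial^{\mathbf k}m_{jl}|\le K(1+|s|+|r|)^K\qquad(|\mathbf k|\le3,\ s\le M),\tag{S.2}
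$$
$$
e^{m_{1l}}\le Ke^{K|r|-c|s|}\qquad(s\in\mathbb R),\tag{S.3}
$$
$$
\partial_sm_{1l}\ge1/4\qquad(s\le-K(1+|r|)^K).\tag{S.4}
$$
When $r=-\infty$, we have $l=0$, $m_{00}=\log u$ and $m_{10}=\log f_T$. The bounds for $m_{j0}$ and its $(s,\alpha)$-derivatives then hold with $|r|$ read as zero, a convention we keep. At the true parameter, a derivative of $\mu$ with $j$ differentiations in $\rho$ is bounded by $KX^{-j}\langle X\rangle^K$.

By (B3) and bounded convergence, $\mathbb C_{01}(\cdot,v)$ is a distribution function with density $\mathbb C_{11}(\cdot,v)$ for every $v\in(0,1)$. Hence
$$
F^{(l)}(s,r;\alpha):=1-e^{m_{0l}}=\int_{-\infty}^se^{m_{1l}}\,ds'
$$
is a distribution function in $s$. Splitting the integral at $s'=-K(1+|r|)$ and using (S.2)–(S.3) shows that, for each first derivative $\partial$,
$$
\int_{-\infty}^M(\partial m_{1l})^2e^{m_{1l}}\,ds'\le K(1+|r|)^K,\qquad \big|\partial\sqrt{F^{(l)}}\big|\le K(1+|r|)^K\quad(s\le M).\tag{S.5}
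$$
The second bound follows from the first by the Cauchy–Schwarz inequality.

Put $F_i(\rho,\vartheta)=F^{(\delta_{D,i})}(\log\rho+\beta^\top Z_i,r_i^0;\alpha)$, and define $\hat F_i$ in the same way with $\hat r_i$. Under the model, $F_i\{R^0(\cdot),\vartheta^0\}$ is the distribution function of $T_i$ given $W_i$. Conditionally on $W_i$, the time $T_i$ is therefore censored at the fixed point $C_i$.

**Lemma S1.** *Let $Y_1,\dots,Y_n$ be independent $[0,1]$-valued processes. Suppose their index set is covered by $N$ brackets whose expected widths, summed over $i$, are at most one. Then*
$$
P\Big\{\sup\Big|\big(\textstyle\sum_iY_i\big)^{1/2}-\big(\sum_iEY_i\big)^{1/2}\Big|>1+z\Big\}\le2Ne^{-z^2}.
$$

*Proof.* For a sum with mean $m$, the Chernoff exponent at level $b$ is at least $b\log(b/m)-b+m\ge(\sqrt b-\sqrt m)^2$ in either tail. Apply this to the ends of the brackets. ∎

For $q\ge0$, let $\mathcal V_q$ be the class of functions on $(0,\xi]$ with $|\phi(t)|+\mathrm{TV}_{[t,\xi]}(\phi)\le t^{-q}$, where TV is total variation. For $q>0$, membership up to a constant can be checked on dyadic intervals. Also, $\mathcal V_q\mathcal V_{q'}\subset K\mathcal V_{q+q'}$.

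**Lemma S2.** *If $|\phi_0(O)|\le K\langle X\rangle^K$ and $q_1+q_2<1/2$, then $\{\phi_0(O)\phi_1(X)\phi_2(C):\phi_j\in\mathcal V_{q_j}\}$ is Donsker.*

*Proof.* Restrict to $2^{-j-1}\xi<X\le2^{-j}\xi$. Since $C\ge X$, the two variable factors have supremum and variation at most $K2^{jq_1}$ and $K2^{jq_2}$. Classes of bounded variation have bracketing entropy $K/\epsilon$, uniformly in the measure. The restricted class is thus Donsker. Both its envelope norm and its expected $\sup|\mathbb G_n|$ are at most $K(1+j)^K2^{j(q_1+q_2-1/2)}$ (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.14.2). These bounds are summable in $j$. ∎

The subdistribution of $X$ on $\{\delta_T=1\}$ is $w\,dR^0$, where
$$
w(t)=E\big[P(A\ge t\mid Z)\,\mathbb C_{10}\{S_T^0(t|Z),S_D^0(t|Z);\alpha^0\}\,f_T\{\log R^0(t)+\beta^{0\top}Z\}\big]/R^0(t).
$$
By (A3) and (B4), $c\le w\le K$. The subdistribution of $C$ on $\{\delta_D=1\}$ is likewise $w_D\,dR_D^0$, with $c\le w_D\le K$. Following Murphy (1994), introduce the comparison functions
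$$
\tilde R(t)=\mathbb P_n\frac{\delta_T1(X\le t)}{w(X)},\qquad\tilde R_D(t)=\mathbb P_n\frac{\delta_D1(C\le t)}{w_D(C)}.
$$
Lemma S1 bounds their errors by $\sqrt{t/n}+1/n$, up to logarithms. Both vanish w.h.p. for $t<1/(n\log n)$. Therefore
$$
|\tilde R-R^0|(t)+|\tilde R_D-R_D^0|(t)\preceq\sqrt{t/n}.\tag{S.6}
$$

**Lemma S3.** *We have $|\hat R_D-R_D^0|(t)\preceq\sqrt{t/n}$. For each $a'\in[0,1/2)$,*
$$
\sup_tt^{-a'}|\hat R_D-R_D^0|(t)=O_p(n^{-1/2}),\qquad\|\psi_t\|\le Kt^{a'}.
$$
*Moreover, $|\hat r_i|\preceq1$, and $|\hat r_i-r_i^0|\preceq(nC_i)^{-1/2}$ when $C_i>\tau_n$. W.h.p., $\max_i\hat r_i\le K$ and $\sum_i|\hat r_i|\le Kn$.*

*Proof.* The first-stage score equations say that the jump of $\hat R_D$ at a death time $t$ is $1/\{n\hat w_D(t)\}$, where
$$
\hat w_D(t)=\mathbb P_n\Big[1(C\ge t)e^{\hat\beta_D^\top Z}\big(\dot G_D-\delta_D\ddot G_D/\dot G_D\big)\{\hat R_D(C)e^{\hat\beta_D^\top Z}\}\Big].
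$$
The population version is $w_D(t)$, as is seen by integrating $(\dot G_D^2-\ddot G_D)e^{-G_D}=-(\dot G_De^{-G_D})'$. By (2), $\sup|\hat w_D-w_D|=O_p(n^{-1/2})$. Hence $\hat R_D=\tilde R_D\{1+O_p(n^{-1/2})\}$ uniformly.

The first claim now follows from (S.6). The weighted bound follows from Lemma S2, because $t^{-a'}1_{(0,t]}\in2\mathcal V_{a'}$. By (2), the laws $N(0,t^{-2a'}\|\psi_t\|^2)$ are then uniformly tight, which bounds their variances. The remaining claims follow from (S.1), the integrability of $r^0$, and the fact that nonzero values of $\hat R_D$ are at least $c/n$. ∎

## S2 The information operator

### S2.1 Score identities

For bounded $h$, let $P_\epsilon$ correspond to $\vartheta^0+\epsilon g$ and $dR=(1+\epsilon h)dR^0$, with the other parameters fixed. Along this path, the score is bounded by $K\langle X\rangle^K$, and $P_\epsilon(X\le t)\le Kt$. Suppose $f_\epsilon$ is $C^1$ in $\epsilon$, with $|f_\epsilon|+|\dot f_\epsilon|\le K\langle X\rangle^K$. Fubini's theorem and uniform integrability give
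$$
\frac d{d\epsilon}P_\epsilon f_\epsilon\Big|_{\epsilon=0}=P\{\dot f_0+f_0\Psi(g,h)\}.\tag{S.7}
$$

Taking $f_\epsilon$ to be a function of $W$ shows that $E(\Psi\mid W)=0$. In particular, $P\Psi(0,h)=0$ for all bounded $h$, so by left continuity
$$
w(t)=-P\{1(X\ge t)\mu_\rho\},\qquad \mathrm{TV}_{[t,\xi]}(w)\le K\langle t\rangle^K.\tag{S.8}
$$
Taking $f_\epsilon=1(X<t)$ gives
$$
w(t)I_h(t)=P\{1(X<t)\Psi(0,h)\}.\tag{S.9}
$$

The score also has mean zero at every point of such a path. Differentiating this identity in a direction $(\tilde g,\tilde h)$ yields
$$
P\{\Psi(g,h)\Psi(\tilde g,\tilde h)\}=\tilde g^\top\mathcal J_1(g,h)+\int\tilde h\,\mathcal J_2(g,h)\,dR^0,\tag{S.10}
$$
where
$$
\mathcal J_1=-P\{\mu_{\rho\vartheta}I_h(X)+\mu_{\vartheta\vartheta}g\},
$$
$$
\mathcal J_2(t)=w(t)h(t)-P\big[1(X\ge t)\{\mu_{\rho\rho}I_h(X)+g^\top\mu_{\rho\vartheta}\}\big].
$$

### S2.2 Identifiability

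For $d<\xi$, define
$$
\Pi(\rho,\vartheta;d,z)=E\{1(C_i>d,Z_i\le z)F_i(\rho,\vartheta)\}=E\big[1(Z\le z)P(A>d\mid Z)\{v-\mathbb C(u,v;\alpha)\}\big].
$$
Here $u=\exp\{-G_T(\rho e^{\beta^\top Z})\}$ and $v=S_D^0(d|Z)$. For $t\le d$, the observable event $\{T\le t,C>d,Z\le z\}$ has probability $\Pi\{R(t),\vartheta;d,z\}$ under $(\vartheta,R)$. Put $t_*=\xi/2$ and $\rho_*=R^0(t_*)$.

**Lemma S4.** *For each $M>\rho_*$, there is a finite set $\mathcal D\subset[t_*,\xi)\times\mathbb R^p$ such that, on $[0,M]\times\Theta$,*
$$
\max_{(d,z)\in\mathcal D}|\Pi(\rho,\vartheta;d,z)-\Pi(\rho_*,\vartheta^0;d,z)|\ge c(|\rho-\rho_*|+|\vartheta-\vartheta^0|).
$$

*Proof.* Suppose the difference vanishes for all $(d,z)$. Then, for almost every $Z$, we have $\mathbb C(u,\cdot;\alpha)=\mathbb C(u^0,\cdot;\alpha^0)$ on the interval swept out by $v$ as $d$ varies. The value $u=1$ is impossible because $\mathbb C_{11}>0$. By (B5), $\alpha=\alpha^0$ and $\rho e^{\beta^\top Z}=\rho_*e^{\beta^{0\top}Z}$ almost surely. By (A2), $(\rho,\beta)=(\rho_*,\beta^0)$.

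Similarly, suppose a directional derivative at $(\rho_*,\vartheta^0)$, in the direction $(g_0,g_\alpha,g_\beta)$, vanishes for all $(d,z)$. The second part of (B5) gives $g_\alpha=0$ and $g_0/\rho_*+g_\beta^\top Z=0$ almost surely. So the direction is zero.

Thus finitely many gradients span the parameter space, which proves the bound near $(\rho_*,\vartheta^0)$. By compactness, finitely many further pairs give it elsewhere. ∎

### S2.3 Inversion

**Lemma S5.** *For bounded $h$,*
$$
|g|+\sup_t\frac{|I_h(t)|}{\sqrt t}+\Big\|\frac{\delta_TI_h(X)}{R^0(X)}\Big\|+\int|h|\,dR^0\le K_0\|\Psi(g,h)\|.\tag{S.11}
$$

*Proof.* Apply (S.7) to the indicators of $\{T\le t_*,C>d,Z\le z\}$ for $(d,z)\in\mathcal D$. Lemma S4 gives $|g|\le K\|\Psi(g,h)\|$. Hence $\Psi_0=\Psi(0,h)$ satisfies $\|\Psi_0\|\le K\|\Psi(g,h)\|$.

The bound on the second term follows from (S.9). Also by (S.9),
$$
I_h(t)^2\le K\,P\{1(X<t)X^{-1/2}\}\,P\{1(X<t)X^{1/2}\Psi_0^2\}\le Kt^{1/2}P\{1(X<t)X^{1/2}\Psi_0^2\}.
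$$
Dividing by $t^2$ and integrating gives Hardy's inequality, $\int_0^\xi t^{-2}I_h^2\,dt\le K\|\Psi_0\|^2$. This bounds the third term.

For the fourth term, solve (3) for $\delta_Th(X)$ and use $P|\mu_\rho X^{1/2}|<\infty$. ∎

Consequently, $\mathbb H$ is a Hilbert space of pairs $(g,h)$ with integrable $h$. Formulas (3) and (S.11) extend to $\mathbb H$ by continuity, as does (S.10) for bounded $\tilde h$.

The functionals $\mathsf b_\iota$ are uniformly bounded on $\mathbb H$. The Riesz representation theorem therefore proves **Theorem 2(i)**, with $\|\Psi(g_\iota,h_\iota)\|\le K$.

Write $\mathsf b_\iota(g,h)=b_1^\top g+\int b_2h\,dR^0$, so that $b_2$ is either zero or $t^{-a}1_{(0,t]}$. By (S.10),
$$
\mathcal J_1(g_\iota,h_\iota)=b_1,\qquad\mathcal J_2(g_\iota,h_\iota)=b_2.\tag{S.12}
$$
We choose the version of $h_\iota$ for which the second equation holds everywhere.

**Lemma S6.** *There is $q\in(0,1/2)$ such that $h_\iota\in K\mathcal V_q$ for all $\iota\in\mathcal I$.*

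*Proof.* Let $\gamma=\min\{1/(4K_0),(1-2a)/4,1/8\}$ and $\omega=\max(R^0,\epsilon)^{-2\gamma}$. Define $h_\omega$ by $I_{h_\omega}=\omega I_h$, and $h_{\omega^2}$ likewise. Put
$$
\Psi_0=\Psi(0,h),\qquad U=\delta_T1\{R^0(X)>\epsilon\}I_h(X)/R^0(X).
$$
With $\omega$ evaluated at $X$, direct calculation gives
$$
\Psi(0,h_\omega)=\omega(\Psi_0-2\gamma U),\qquad\Psi(0,h_{\omega^2})=\omega^2(\Psi_0-4\gamma U).
$$
By (S.11), these maps are bounded for fixed $\epsilon$, so they extend to $\mathbb H$.

Take $h=h_\iota$ and let $N=\|\Psi(0,h_\omega)\|$. Applying (S.11) to $h_\omega$ gives $\|\omega U\|\le K_0N$. Completing the square and using (4),
$$
\begin{aligned}
N^2&=P\{\Psi_0\Psi(0,h_{\omega^2})\}+4\gamma^2\|\omega U\|^2\\
&\le\mathsf b_\iota(0,h_{\omega^2})-P\{g_\iota^\top\mu_\vartheta\,\Psi(0,h_{\omega^2})\}+N^2/4 .
\end{aligned}
$$
The first term on the right is zero or equals $t^{-a}\omega(t)I_{h_\omega}(t)$, so it is at most $Kt^{1/2-a-2\gamma}N\le KN$. The second is at most $KN$ in absolute value, because $\|\omega\mu_\vartheta\|\le K$ and $\|\Psi(0,h_{\omega^2})/\omega\|\le2N$.

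Thus $N\le K$, uniformly in $\epsilon$ and $\iota$. Letting $\epsilon\downarrow0$ in (S.11) gives
$$
|I_{h_\iota}(t)|\le Kt^{1/2+2\gamma}.
$$

Now solve $\mathcal J_2=b_2$ for $h_\iota$. The expectation in $\mathcal J_2$ has size and variation on $[t,\xi]$ at most
$$
KP\{1(X\ge t)X^{-3/2+2\gamma}\langle X\rangle^K\}\le Kt^{-1/2+2\gamma}\langle t\rangle^K .
$$
Also, $b_2\in2\mathcal V_a$ with $a\le1/2-2\gamma$, and (S.8) controls $1/w$. The claim follows with $q=1/2-\gamma$. ∎

## S3 Proof of Theorems 1 and 2

### S3.1 Proof of Theorem 1

Let $i_k$ be the subject with a non-terminal event at $t_k$. Given $W_1,\dots,W_n$, the density of $(t_k,i_k)_{k\le\kappa}$ is
$$
\mathfrak p=\exp\Big(\sum_i\mu_i^0\Big)\prod_k\dot R^0(t_k),\qquad\mu_i^0=\mu_i\{R^0(X_i),\vartheta^0,r_i^0\}.
$$
Let
$$
\mathfrak q=\exp\Big(-n\int w\,dR^0\Big)\prod_knw(t_k)\dot R^0(t_k).
$$
This is the density of the ordered points of a Poisson process, so it has total mass one over $\kappa$ and the times.

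**Step 1: a lower bound for the maximum.** We claim that
$$
\big|\mathcal L(\vartheta^0,\tilde R)+\kappa-\log(\mathfrak p/\mathfrak q)\big|\preceq1.\tag{S.13}
$$
The expression inside the absolute value equals
$$
\kappa-n\int w\,dR^0+\sum_i\big[\mu_i\{\tilde R(X_i),\vartheta^0,\hat r_i\}-\mu_i^0\big].
$$
By (S.8), its first two terms add up to $-nP\{\mu_\rho(\tilde R-R^0)(X)\}$.

For $X_i>\tau_n$, expand the summand to first order. By (S.2), (S.6) and Lemma S3, the remainder is $\preceq(nX_i)^{-1}$. For $X_i\le\tau_n$, the summand and its contributions to the two sums below are each $\preceq1$. By (S.1), it therefore remains to bound
$$
\sum_{i:C_i>\tau_n}\mu_{r,i}(\hat r_i-r_i^0)\qquad\text{and}\qquad n(\mathbb P_n-P)\{\mu_\rho(\tilde R-R^0)(X)\}.
$$

Given the $W_i$, the $\mu_{r,i}$ are independent. They are centered, because $\mu_r$ is the score in $r$ of the conditional law of $(X,\delta_T)$. By (S.2) and (S.5), their conditional variances are at most $K\langle C_i\rangle^K$. The first sum thus has conditional variance $\preceq\sum_i(nC_i)^{-1}\preceq1$, and Chebyshev's inequality bounds it.

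In the second expression, inserting $1(X>n^{-2})$ changes the value by $o_p(1)$. The result is
$$
n^{-1}\sum_{i,j}\Big\{\mathsf k(O_i,O_j)-\int\mathsf k(o,O_j)P(do)\Big\},
$$
where
$$
\mathsf k(O,O')=\mu_\rho1(X>n^{-2})\{\delta_T'1(X'\le X)/w(X')-R^0(X)\}.
$$
This V-statistic is degenerate in both arguments. Its off-diagonal part has second moment at most $KP\{1(X>n^{-2})\mu_\rho^2X\}\le(\log n)^K$. Its diagonal part has first absolute moment at most $KP\{1(X>n^{-2})|\mu_\rho|\}\le(\log n)^K$. This proves (S.13).

**Step 2: existence and range of the maximizer.** Write $R_k=R(t_k)$ and $\Delta_k=\Delta R(t_k)$. We may take $c<1$ in (S.3). Then $\varpi(\rho)=\rho^{-1}e^{-c|\log\rho|}$ is decreasing and integrable, so
$$
\sum_k\Delta_k\varpi(R_k)\le K,\qquad\Delta_k\varpi(R_k)\le\int_0^{\Delta_k}\varpi .
$$

A subject with $\delta_T=0$ has $\mu\le0$. W.h.p., at least $cn$ subjects have $X_i=\xi$ and no event, and each of them has $\mu\le\log(u/v)\le K-G_T(cR_\kappa)$. By (S.3), Lemma S3 and the arithmetic–geometric mean inequality, w.h.p.
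$$
\begin{aligned}
\mathcal L(\vartheta,R)&\le Kn+\sum_k\log\{\Delta_k\varpi(R_k)\}-cnG_T(cR_\kappa)\\
&\le Kn-\kappa\log\kappa-cnG_T(cR_\kappa)
\end{aligned}
$$
for all $(\vartheta,R)$. The first line tends to $-\infty$ as any jump tends to zero or $R_\kappa\to\infty$. So a maximizer exists.

By (S.13) and the law of large numbers, the maximum is at least $-\kappa\log n-Kn$. Since $\kappa\log(n/\kappa)\le n$, it follows that $\hat R(\xi)\le M$ w.h.p., for a constant $M>\rho_*$.

From now on, $R_k$ and $\Delta_k$ refer to a maximizer. With $t_{\kappa+1}=\infty$, put
$$
\phi_k(\rho)=\sum_{i:\,t_k\le X_i<t_{k+1}}\mu_i(\rho,\hat\vartheta,\hat r_i).
$$
The score equations for the $R_k$ are
$$
\phi_k'(R_k)=1/\Delta_{k+1}-1/\Delta_k,\qquad\text{with }1/\Delta_{\kappa+1}=0.\tag{S.14}
$$
Let $p_k=R_k/\Delta_k$ and $p_{\kappa+1}=1$. Multiplying (S.14) by $R_k$ gives
$$
p_{k+1}=p_k+\sigma_k-H_k,\qquad p_1=1.\tag{S.15}
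$$
Here $\sigma_k$ is $\partial_sm_{1l}$ for subject $i_k$. The quantity $H_k\ge0$ is the sum of $\lambda=-\partial_sm_{0l}=e^{m_{1l}-m_{0l}}$ over the other subjects in $\phi_k$.

By (S.3), (S.4) and Lemma S3, there is $L_0=(\log n)^K$ such that, w.h.p., $\sigma_k\ge1/4$ and $H_k\le1/8$ whenever $\log R_k\le-L_0$. Suppose the latter holds for exactly the first $j$ indices. Then $p_{k+1}\ge1+k/8$ for $k\le j$, which forces $j<\kappa$. Also,
$$
\log(R_{k+1}/R_k)=-\log(1-1/p_{k+1})\le8/k\qquad(k\le j).
$$
Thus $\log R_1\ge-L_0-8(1+\log n)$, and $|\log R_k|\preceq1$ for all $k$.

**Step 3: integrated likelihood near the maximizer.** Choose a power $L\ge(\log n)^2$ of $\log n$ so large that, w.h.p., it bounds the left side of (S.13) and
$$
|\sigma_k|\le L,\qquad\sum_k1/p_k\le L,\qquad R_k^2|\phi_k''(\rho)|\le L(1+H_k)\ \text{ for }|\rho/R_k-1|\le1/L.
$$
The first bound follows from (S.2) and Step 2. The second follows from $\sum_k1/p_k\le1+\log(R_\kappa/R_1)$. For the third, use $\partial_s^2m_{0l}=-\lambda\,\partial_s\log\lambda$ and $|\partial_s\log\lambda|\preceq1$. The latter also shows that $\lambda$ changes by a bounded factor on the stated range.

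By (S.15), $p_k\le1+nL$ and $\log(p_{k+1}/p_k)\le(L-H_k)/p_k$. Summing, and using $p_1=p_{\kappa+1}$, gives
$$
\sum_kH_k/p_k\le L^2,\qquad\sum_k|\log(p_{k+1}/p_k)|\le2L^2.\tag{S.16}
$$

Fix $k_0\le\kappa$. Partition $\{1,\dots,\kappa\}$ greedily into consecutive blocks, ending one block at $k_0$, so that each block $B$ is a singleton or satisfies
$$
\max_Bp_k\le2\min_Bp_k,\qquad\sum_{k\in B}1/p_k\le L^{-4}.
$$
With at most two exceptions, adding the next index to a block violates one of these conditions. By (S.16) and $\sum_k1/p_k\le L$, there are at most $KL^5$ blocks.

Let $\mathsf Q$ be the law of $\rho_k=\sum_{j\le k}\Delta_j\mathcal E_j$, $k\le\kappa$, where the $\mathcal E_j$ are independent unit exponentials. Put $s_B^2=\sum_{j\in B}\Delta_j^2$. Let $\mathcal T$ be the event that, in every block,

- the sum of $\Delta_j(\mathcal E_j-1)$ is at most $n^{-2}s_B$ in absolute value, and
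- all its partial sums are at most $Ls_B$ in absolute value.

A log-concave density on the line with mean zero and variance one is bounded below by a universal positive constant on $[-1/9,1/9]$ (Lovász and Vempala, 2007, Lemma 5.5 and Theorem 5.14). So, for each block, the first requirement has probability at least $cn^{-2}$. The second fails with probability at most $Kne^{-L/2}$, since $Ee^{z(\mathcal E_1-1)}\le e^{z^2}$ for $|z|\le1/2$. The blocks are independent, and hence $\mathsf Q(\mathcal T)\ge e^{-L^6}$ for large $n$.

On $\mathcal T$, we have $|\rho_k/R_k-1|\le n^{-2}$ at the end of each block, in particular at $k_0$. If $k$ lies in a non-singleton block $B$, then $R_j\le2R_k$ for $j\in B$, because $R_{j-1}/R_j=1-1/p_j$. Therefore $s_B^2\le8R_k^2/(L^4p_k)$, and $p_k\ge L^4$. It follows that, for every $k$,
$$
|\rho_k/R_k-1|\le\min(1/L,\ p_k^{-1/2}).
$$
Taylor's theorem, (S.14), summation by parts and (S.16) now give, with $\rho_0=0$,
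$$
\sum_k\phi_k(\rho_k)\ge\sum_k\phi_k(R_k)+\kappa-\sum_k\frac{\rho_k-\rho_{k-1}}{\Delta_k}-L^3\qquad\text{on }\mathcal T.\tag{S.17}
$$

Identify a vector $\rho_1<\dots<\rho_\kappa$ with the step function that equals $\rho_k$ on $[t_k,t_{k+1})$ and vanishes before $t_1$. Put
$$
\Phi_\vartheta(\rho)=\exp\sum_i\mu_i\{\rho(X_i),\vartheta,\hat r_i\}.
$$
The density of $\mathsf Q$ is $\prod_k\Delta_k^{-1}e^{-(\rho_k-\rho_{k-1})/\Delta_k}$. So (S.17) gives
$$
\int_{\mathcal T}\Phi_{\hat\vartheta}\,d\rho\ge e^{\mathcal L(\hat\vartheta,\hat R)+\kappa-L^3}\mathsf Q(\mathcal T).
$$

Let $\vartheta_n$ be a point nearest to $\hat\vartheta$ in a fixed $n^{-2}$-net of $\Theta$ of polynomial size. By (S.2), replacing $\hat\vartheta$ by $\vartheta_n$ changes $\log\Phi$ on $\mathcal T$ by $\preceq1/n$. Using (S.13), we conclude that, w.h.p. and for every $k_0$,
$$
\int_{\mathcal T}\Phi_{\vartheta_n}\,d\rho\ge e^{-2L^6}\,\mathfrak p/\mathfrak q.\tag{S.18}
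$$

**Step 4: an exact change of measure.** Let $z$ range over $\infty$ and the finitely many values in $\mathcal D$ of Lemma S4. For $d<\xi$, put
$$
S=\{i:C_i>d,\ Z_i\le z\},\qquad N_S(t)=\#\{k:t_k\le t,\ i_k\in S\},
$$
$$
\mathrm{dev}(\rho,\vartheta)=\sup_{t\le d<\xi,\ z}\Big|N_S(t)^{1/2}-\Big[\sum_{i\in S}\hat F_i\{\rho(t),\vartheta\}\Big]^{1/2}\Big|.
$$

Condition on the $W_i$, which fixes the $\hat r_i$. Fix $\vartheta$ and arbitrary times $t_1<\dots<t_\kappa$. Let $E_1,\dots,E_n$ be independent, with distribution functions $\hat F_i(\cdot,\vartheta)$.

For distinct labels $i_k$ with $C_{i_k}\ge t_k$, set $\rho_k=E_{i_k}$. Let $\Omega$ be the event that $\rho_1<\dots<\rho_\kappa$ and that $E_j>\rho(C_j)$ for every unlabelled $j$. Three facts follow from this definition.

1. The subdensity of $(\rho_k)$ on $\Omega$ is exactly $\Phi_\vartheta$, computed from the data with these times and labels.
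2. On $\Omega$, the label $i_k$ minimizes $E_j$ over $\{j:C_j\ge t_k\}\setminus\{i_1,\dots,i_{k-1}\}$. The events $\Omega$ for different label sequences are therefore disjoint.
3. On $\Omega$, we have $N_S(t)=\#\{i\in S:E_i\le\rho(t)\}$ for $t\le d$.

There are at most $Kn$ sets $S$. Applying Lemma S1 to the indicators $1(i\in S,E_i\le\cdot)$ gives, for $\Lambda>1$,
$$
\sum_{\text{labels}}\int_{\mathrm{dev}>\Lambda}\Phi_\vartheta\,d\rho\le Kn^2e^{-(\Lambda-1)^2}.
$$
Multiply by $\mathfrak q$, integrate over the times, and sum over $\kappa$. This shows that the same bound holds for the conditional expectation of
$$
(\mathfrak q/\mathfrak p)\int_{\mathrm{dev}>\Lambda}\Phi_\vartheta\,d\rho
$$
under the true model. Take $\Lambda=L^4$. By Markov's inequality and a union bound, w.h.p. this quantity is at most $e^{-L^8/2}$ at every net point.

Comparing with (S.18), we see that for every $k_0$ the set $\mathcal T$ contains a path with $\mathrm{dev}(\rho,\vartheta_n)\le L^4$. That path satisfies $|\rho_{k_0}/R_{k_0}-1|\le n^{-2}$. Use it for $t\in[t_{k_0},t_{k_0+1})$, and apply (S.5). For $t<t_1$ both terms in dev vanish. We obtain
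$$
\mathrm{dev}(\hat R,\hat\vartheta)\preceq1.\tag{S.19}
$$

**Step 5: inversion.** By (S.1), (S.5) and Lemma S3, uniformly in $\rho\le M$ and $\vartheta$,
$$
\sum_i\big(\hat F_i^{1/2}-F_i^{1/2}\big)^2\preceq1+\sum_i(nC_i)^{-1}\preceq1.
$$
By the triangle inequality in $\ell^2$, we may replace $\hat F_i$ by $F_i$ in (S.19).

Apply Lemma S1 to $1(T_i\le t,i\in S)$ and to $1(i\in S)F_i(\rho,\vartheta)$. Polynomially many brackets suffice, because these processes are monotone in $t$, $d$ and $\rho$, and Lipschitz in $\vartheta$ with an integrable constant. We get
$$
\big|\Pi\{\hat R(t),\hat\vartheta;d,z\}^{1/2}-\Pi\{R^0(t),\vartheta^0;d,z\}^{1/2}\big|\preceq n^{-1/2}\qquad(t\le d<\xi).\tag{S.20}
$$
At $t=t_*$, Lemma S4 gives $|\hat\vartheta-\vartheta^0|\preceq n^{-1/2}$. By (S.5), $\Pi^{1/2}$ is uniformly Lipschitz in $\vartheta$. So (S.20) also holds with $\hat\vartheta$ replaced by $\vartheta^0$.

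Now take $d=t$ and $z=\infty$. For $R^0(t)/2\le\rho\le2R^0(t)$, we have $\Pi\le Kt$, and (B4) gives $\partial_\rho\Pi\ge c$. Thus $\partial_\rho\Pi^{1/2}\ge ct^{-1/2}$ on this range. Monotonicity of $\Pi$ in $\rho$ yields
$$
\min\{|\hat R-R^0|(t),\ R^0(t)/2\}\preceq\sqrt{t/n}.
$$
This proves the asserted bound for $\tau_n\le t<\xi$, and by left limits at $\xi$. For $1/(n\log n)\le t<\tau_n$, use $\hat R(t)\le\hat R(\tau_n)\preceq1/n$. For smaller $t$, we have $\hat R(t)=0$ w.h.p. ∎

### S3.2 Proof of Theorem 2

Part (i) was proved in Section S2.3. Write $(g,h)=(g_\iota,h_\iota)$, and take $q<1/2$ from Lemma S6. All bounds below are uniform in $\iota$.

By Theorem 1, $\hat\vartheta$ is interior w.h.p. Hence $\mathbb P_n\hat\Psi=0$, where $\hat\Psi$ is (3) evaluated at the estimates, with $\int_0^Xh\,d\hat R$ in place of $I_h(X)$. Integration by parts on dyadic intervals gives
$$
\Big|\int_0^th\,d(\hat R-R^0)\Big|\preceq n^{-1/2}t^{1/2-q}.\tag{S.21}
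$$
The linearization of $\hat\Psi-\Psi$ is
$$
\begin{aligned}
\Xi={}&\mu_\rho\int_0^Xh\,d(\hat R-R^0)+\{\mu_{\rho\rho}I_h(X)+g^\top\mu_{\rho\vartheta}\}(\hat R-R^0)(X)\\
&+\{\mu_{\rho\vartheta}I_h(X)+\mu_{\vartheta\vartheta}g\}^\top(\hat\vartheta-\vartheta^0)\\
&+\chi_\iota\{Z^\top(\hat\beta_D-\beta_D^0)+(\hat R_D-R_D^0)(C)/R_D^0(C)\}.
\end{aligned}
$$
By Theorem 1 and Lemma S3, $|\Xi|\preceq n^{-1/2}X^{-1/2-q}\langle X\rangle^K$.

For $X>\tau_n$, Taylor's theorem and (S.2) give $|\hat\Psi-\Psi-\Xi|\preceq n^{-1}X^{-1-q}$. For sample points with $X_i\le\tau_n$, we have $|\hat\Psi|+|\Psi|\preceq n^q$. Also, $P\{1(X\le\tau_n)|\Xi|\}\preceq n^{q-1}$. By (S.1),
$$
\big|\mathbb P_n\Psi+P\Xi+(\mathbb P_n-P)\{1(X>\tau_n)\Xi\}\big|\preceq n^{q-1}=o(n^{-1/2}).\tag{S.22}
$$

We next show that the empirical process term is negligible. W.h.p., $\hat R\le2R^0$ and $\hat R_D\le2R_D^0$ on $[\tau_n,\xi]$. Fix $q'>0$ with $q+q'<1/2$. Checking on dyadic intervals, and using (S.21), gives w.h.p.
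$$
I_h(t)/t,\quad1(t>\tau_n)\,t^{-1}\int_0^th\,d(\hat R-R^0)\ \in K\mathcal V_q,
$$
$$
1(t>\tau_n)(\hat R-R^0)(t)/t,\quad1(t>\tau_n)\{\hat R_D(t)/R_D^0(t)-1\}\ \in K\mathcal V_{q'}.
$$
Thus $1(X>\tau_n)\Xi$ lies w.h.p. in a fixed finite sum of classes from Lemma S2. Its squared $L^2(P)$ norm is $\preceq n^{2q-1}\to0$. Asymptotic equicontinuity shows that the last term inside (S.22) is $o_p(n^{-1/2})$.

By Fubini's theorem, (S.8) and (S.12),
$$
\sqrt n\,P\Xi=-\mathbb Z_n(\iota)+\mathcal K_\iota\{\sqrt n(\hat\beta_D-\beta_D^0,\ \hat R_D-R_D^0)\}.
$$
Combining this with (S.22),
$$
\mathbb Z_n(\iota)=\mathbb G_n\Psi(g_\iota,h_\iota)+\mathcal K_\iota\{\sqrt n(\hat\beta_D-\beta_D^0,\ \hat R_D-R_D^0)\}+o_p(1).
$$
The functions $\Psi(g_\iota,h_\iota)$ form a Donsker class by Lemmas S2 and S6.

It remains to substitute (2). Split the expectation defining $\mathcal K_\iota$ into $C>\epsilon$ and $C\le\epsilon$. The first part is a bounded linear map into $\ell^\infty(\mathcal I)$, so (2) applies to it.

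For the second part, choose $a'\in(q,1/2)$. We have $|\chi_\iota|\le KX^{-q}\langle X\rangle^K$ and $C\ge X$, and
$$
P\{1(C\le\epsilon)X^{-q}\langle X\rangle^KC^{a'-1}\}\le P\{1(X\le\epsilon)X^{a'-q-1}\langle X\rangle^K\}\to0\qquad(\epsilon\downarrow0).
$$
By the two weighted bounds in Lemma S3, this part is uniformly negligible as $\epsilon\downarrow0$. This holds in probability when it is applied to the first-stage error, in $L^2$ when it is applied to $\psi$, and in mean when it is applied to $\mathbb G_n\psi$. The class $\{\mathcal K_\iota\psi\}$ is therefore Donsker, and part (ii) follows.

Finally, $\mathcal K_\iota\psi$ is a function of $W$, whereas $E(\Psi\mid W)=0$. The two terms are thus uncorrelated. A nonzero finite combination of the $\mathsf b_\iota$ is a nonzero functional on $\mathbb H$, so its representer has positive norm. This proves part (iii). ∎

### S3.3 Proof of Corollary 1

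Let $\varepsilon_i=1$ for retained subjects and $\varepsilon_i=-1$ otherwise. Given these signs, the retained observations form an independent sample from $P$ of size $n\{1/2+o_p(1)\}$. Applying Theorem 2 to both samples gives, uniformly in $\iota$,
$$
\mathbb Z_n^*(\iota)=n^{-1/2}\sum_i\varepsilon_i\varphi_\iota(O_i)+o_p(1).
$$
For a centered Donsker class, this multiplier process converges conditionally, in probability, to the limit of $\mathbb G_n$ (van der Vaart and Wellner, 1996, Theorem 2.9.6). ∎

## S4 Proof of Propositions 1 and 2

### S4.1 Proof of Proposition 1

Call a smooth function of $(\log x,\log y,\alpha)$ *tame* if it and each of its derivatives grow at most polynomially in $|\log x|+|\log y|$ for $x,y\le M$. Sums and products of tame functions are tame. So are compositions with smooth functions whose derivatives grow at most polynomially on the relevant range. We check (B2)–(B4) by family, and then (B5).

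*Clayton and Frank.* The $\mathbb C_{jl}$ are smooth and positive on $[e^{-M},1]^2\times\mathcal A$. This gives (B2), (B4) and $x\partial_x\log\mathbb C_{1l}=O(x)$. The Frank density is bounded, and the Clayton density is at most $(1+\alpha)v^{-1-\alpha}$. So (B3) holds.

*Gumbel.* With $V=(x^\alpha+y^\alpha)^{1/\alpha}$,
$$
\mathbb C=e^{-V},\qquad\mathbb C_{10}=e^{x-V}(x/V)^{\alpha-1},\qquad\mathbb C_{11}=e^{x+y-V}(xy)^{\alpha-1}V^{1-2\alpha}(V+\alpha-1).
$$
The function $\log V=\log x+\alpha^{-1}\log\{1+e^{\alpha(\log y-\log x)}\}$ is tame and bounded above. This gives (B2), using symmetry for $\mathbb C_{01}$. Condition (B4) is immediate.

Since $V\ge\max(x,y)$, we have $\mathbb C_{11}\le K/y$. Also, $x\partial_x\log V=(x/V)^\alpha\le x/y$, so $x\partial_x\log\mathbb C_{1l}\ge-Kx/y$ for $x\le M$. This proves (B3).

*Gaussian and $t$.* For the Gaussian copula, let $\eta_1,\eta_2$ be the normal quantiles of $u,v$. For the $t$ copula, write the $t_\nu$ quantiles as $\sqrt\nu\sinh\eta_1$ and $\sqrt\nu\sinh\eta_2$. In both cases, $\eta_j\ge-K$ for $x,y\le M$, and
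$$
\frac{d\eta_1}{d\log x}=-\frac x{e^x-1}\,\mathcal M(\eta_1).
$$
The Mills ratio $\mathcal M(\eta)$ equals, respectively,
$$
\int_0^\infty e^{-\eta z-z^2/2}dz\qquad\text{or}\qquad\int_0^\infty(\cosh z+\tanh\eta\,\sinh z)^{-\nu}dz .
$$
It and all its derivatives are bounded on $[-K,\infty)$. Hence all positive-order derivatives of $\eta_1$ in $\log x$ are bounded, and the $\eta_j$ are tame.

For the Gaussian copula, let $\Phi$ be the standard normal distribution function and put $\zeta=(\eta_2-\alpha\eta_1)/\sqrt{1-\alpha^2}$. Then
$$
\mathbb C_{10}=\Phi(\zeta),\qquad\mathbb C_{11}=\frac{\Phi'(\zeta)}{\sqrt{1-\alpha^2}\,\Phi'(\eta_2)},\qquad\partial_\alpha\mathbb C=\frac{\Phi'(\eta_1)\Phi'(\zeta)}{\sqrt{1-\alpha^2}},
$$
where the last formula is the identity of Plackett (1954). The derivatives of $\log\Phi$ grow polynomially, so $\log\mathbb C_{10}$, $\log\mathbb C_{01}$ and $\log\mathbb C_{11}$ are tame. The function $\mathbb C$ is bounded below and has tame first derivatives, so $\log\mathbb C$ is tame too.

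If $x$ and $y$ are comparable, then $|\eta_1-\eta_2|\le K$. Hence $\zeta\ge-K$, which gives (B4).

Next, $\mathbb C_{11}\le K/\Phi'(\eta_2)\le K/y$. For $\eta_1\ge1$, we have $|d\eta_1/d\log x|\le1/\eta_1$, and therefore
$$
x\partial_x\log\mathbb C_{11}=\frac{\alpha(\alpha\eta_1-\eta_2)}{1-\alpha^2}\Big|\frac{d\eta_1}{d\log x}\Big|\ge-K|\eta_2|/\eta_1 .
$$
The quantity $x\partial_x\log\mathbb C_{10}$ is nonnegative if $\alpha\ge0$. If $\alpha<0$, then $\zeta\ge-K$, and it is at least $-K/\eta_1$. Since $\eta_1^2\sim2|\log x|$ as $x\to0$, condition (B3) follows.

For the $t$ copula, put
$$
\zeta=\Big(\frac{\nu+1}{1-\alpha^2}\Big)^{1/2}\frac{\sinh\eta_2-\alpha\sinh\eta_1}{\cosh\eta_1},\qquad\Upsilon=1+\frac{\zeta^2}{\nu+1}.
$$
Then $\mathbb C_{10}$ is the $t_{\nu+1}$ distribution function at $\zeta$. Up to smooth positive functions of $\alpha$,
$$
\mathbb C_{11}\propto\frac{\Upsilon^{-(\nu+2)/2}\cosh^{\nu+1}\eta_2}{\cosh\eta_1},\qquad\partial_\alpha\mathbb C\propto\Upsilon^{-\nu/2}\cosh^{-\nu}\eta_1 .
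$$
The second formula follows by averaging Plackett's identity over the chi-square scale.

For $x,y\le M$ we have $\zeta\ge-K$, which gives (B4). Every derivative of $\zeta$ in $(\eta_1,\eta_2,\alpha)$ is $O(1+|\zeta|)$. For $j\ge1$, the $j$th derivatives in $\zeta$ of $\log\Upsilon$ and $\log\mathbb C_{10}$ are $O\{(1+|\zeta|)^{-j}\}$. The chain rule shows that both are tame, and (B2) follows as in the Gaussian case.

Finally, $\cosh\eta_2$ is of order $y^{-1/\nu}$, so $\mathbb C_{11}\le Ky^{-1-1/\nu}$. As $x/y\to0$, uniformly,
$$
\partial_{\eta_1}\zeta=O\{(\cosh\eta_2)/\cosh\eta_1\}\to0,
$$
and the factor $1/\cosh\eta_1$ is increasing in $x$. Thus $x\partial_x\log\mathbb C_{1l}\ge-o(1)$, which proves (B3).

*Condition (B5).* In all five families, $\mathbb C$, $\mathbb C_{10}$ and $\partial_\alpha\mathbb C$ are real analytic in $v\in(0,1)$. An identity on $J$ therefore extends to $(0,1)$. As $v\uparrow1$, these functions tend to $u$, $1$ and $0$, respectively. This forces $u=u^0$ in the first part of (B5), and a zero coefficient of $\mathbb C_{10}$ in the second.

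For the Gaussian and $t$ copulas, $\partial_\alpha\mathbb C>0$, which completes both parts. The same is true for the Gumbel copula, because, with $\pi=(x/V)^\alpha$,
$$
\partial_\alpha\log V=\alpha^{-2}\{\pi\log\pi+(1-\pi)\log(1-\pi)\}<0.
$$
For the Clayton and Frank copulas, $\mathbb C_{01}(u,1;\alpha)$ equals $u^{1+\alpha}$ and $(e^{\alpha u}-1)/(e^\alpha-1)$, respectively. Both have a strictly negative derivative in $\alpha$. For the second, the derivative is the covariance of $1(U\le u)$ and $U$ when $U$ has density proportional to $e^{\alpha z}$ on $(0,1)$. ∎

### S4.2 Proof of Proposition 2

(i) With probability at least $c$, we have $t_1>1/n$. On that event,
$$
\mathbb Z_n(1/n)=-nR^0(1/n)\to-\dot R^0(0)\ne0.
$$
Evaluation maps are 1-Lipschitz. Weak convergence to a tight centered Gaussian process would therefore make the law of $\mathbb Z_n(1/n)$ approach the set of centered normal laws in bounded-Lipschitz distance. Those laws give uniformly small mass to small neighborhoods of a nonzero point, which is a contradiction.

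(ii) At time $t$, we have $\mathbb C_{10}\le(x/y)^{\alpha^0-1}\le Kt^{\alpha^0-1}$. The density of $T$ given $Z$ is at most $Kt$. Hence
$$
P(\delta_T=1,X\le t)\le Kt^{\alpha^0+1},
$$
and $t_1\ge n^{-1/(\alpha^0+1)}/\log n$ w.h.p. An estimator that is constant on $[0,t_1)$ has uniform error at least $t_1^2/2$. Since $2/(\alpha^0+1)<1/2$, we have $\sqrt n\,t_1^2\to\infty$ in probability. ∎

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

Arachchige, S. J., Chen, X., and Zhou, Q. M. (2025). Two-stage pseudo maximum likelihood estimation of semiparametric copula-based regression models for semi-competing risks data. *Lifetime Data Analysis*; arXiv:2312.14013.

Chen, X., Fan, Y., Pouzo, D., and Ying, Z. (2010). Estimation and model selection of semiparametric multivariate survival functions under general censorship. *Journal of Econometrics*, 157, 129–142.

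Chen, X., Li, Y., and Zhou, Q. M. (2025). Stage-wise semiparametric analysis of multivariate event times under informative censoring via vine copula. arXiv:2502.20608.

Chen, Y.-H. (2012). Maximum likelihood analysis of semicompeting risks data with semiparametric regression models. *Lifetime Data Analysis*, 18, 36–57.

Dabrowska, D. M. (2006). Information bounds and efficient estimation in a class of censored transformation models. arXiv:math/0608088.

Fang, X., Cao, Z., Mao, L., and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.

Fang, X. and Li, F. (2026). Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507.

Fine, J. P., Jiang, H., and Chappell, R. (2001). On semi-competing risks data. *Biometrika*, 88, 907–919.

Genest, C., Ghoudi, K., and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, 82, 543–552.

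Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika*, 60, 267–278.

Li, Y., Prentice, R. L., and Lin, X. (2008). Semiparametric maximum likelihood estimation in normal transformation models for bivariate survival data. *Biometrika*, 95, 947–960.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 307–358.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Annals of Statistics*, 22, 712–731.

Peng, L. and Fine, J. P. (2007). Regression modeling of semicompeting risks data. *Biometrics*, 63, 96–108.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

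van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Annals of Statistics*, 18, 1438–1452.

Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. *Biometrika*, 93, 627–640.

Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. *Statistica Sinica*, 20, 871–910.
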